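# Asymptotically Exact Reliability Limits of Deterministically Scheduled Nonconvex SGD, and a Strict Gain from Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider SGD on an $L$-smooth objective with initial gap at most $\Delta$, driven by unbiased noise with conditional $\alpha$-th moment at most $\sigma^\alpha$, where $\alpha\in(1,2]$. The best guarantee on the average squared gradient norm at confidence $1-\delta$ is known to have order $\delta^{-1/\alpha}T^{-(\alpha-1)/\alpha}$. We determine its leading term.

Over all deterministic learning rates in $(0,1/L]$ and all deterministic weightings of the iterates, in unrestricted dimension, the optimal guarantee is $(1+o(1))\,\sigma\sqrt{2L\Delta}\,\kappa_\alpha(\delta)\,T^{-(\alpha-1)/\alpha}$. This holds when $\delta T^{\alpha-1}\to\infty$ and $\delta$ stays away from $1$. Here $\kappa_\alpha$ is the value of a scalar gambling problem, with $\kappa_2(\delta)=\delta^{-1/2}$ and $\kappa_\alpha(\delta)\sim\delta^{-1/\alpha}$ as $\delta\to0$. A constant learning rate is asymptotically optimal, and every asymptotically optimal schedule is nearly constant on all but $o(T)$ steps. Finally, an explicit unclipped momentum method does strictly better than all these schedules. The margin we certify is only $0.02\%$, but it holds for every $\alpha$ and every fixed $\delta$.

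## 1 Introduction

Warm-up, decay, cyclic schedules and momentum are routine additions to SGD. Under smoothness and a moment bound alone, their known worst-case guarantees have at best the same order as that of a constant learning rate. Deciding whether any of them helps therefore requires leading constants. This paper finds the constant for the high-probability problem posed by Anonymous (2026).

### 1.1 The Exact Reliability Question

**Known Bounds and the Remaining Gap.** Anonymous (2026) defines the *reliability frontier* $\mathfrak R_\alpha(T,\delta)$. It is the smallest bound on $\frac1T\sum_{t<T}\|\nabla f(\boldsymbol w^t)\|^2$ that a deterministic schedule in $(0,1]^T$ can guarantee with probability $1-\delta$, when $L=\sigma=1$ and $\Delta=\frac12$. That work identifies the order of the frontier. The constants in its two main theorems differ by a factor of more than $80{,}000$ (Table 1).

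Table 1: Coefficient of $\delta^{-1/\alpha}T^{-(\alpha-1)/\alpha}$ for $L=\sigma=1$ and $\Delta=\frac12$, as $\delta\to0$ and $\delta T^{\alpha-1}\to\infty$. Schedules and weights are deterministic, with rates in $(0,1]$.

| Reference | Method | Weights on iterates | Bound |
|---|---|---|---|
| Anonymous (2026), Theorem 1 | constant-rate SGD | uniform | upper: $2^{9/2+2/\alpha}>45$ |
| Anonymous (2026), Theorem 2 | SGD, any schedule | uniform | lower: $1/(256e^2)$ |
| **Theorem 1** | constant-rate SGD | uniform | **upper: $1$** |
| **Theorem 2** | SGD, any schedule | any | **lower: $1$** |
| **Theorem 4** | unclipped momentum | uniform | **upper: $0.9998$** |

A gap this large leaves the following open.

> What exactly is the best guarantee available from a learning-rate schedule? Which schedules achieve it, and can momentum improve on it?

**Why the Answer Is Not Immediate.** The constant rate has plausible competitors. A cyclic schedule can make progress with large steps, damp the noise with small steps, and put weight only on the end of each cycle. This lowers its response to noise on a quadratic. We show that the saving is always lost on a second objective, whose gradient rises and falls in time with the schedule. The comparison must hold without losing any constant factor, on all time scales at once.

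### 1.2 Contributions

- **The leading term of the frontier.** We prove a finite-time lower bound for every $T$, every $\delta\in(0,1)$, and all deterministic weights and rates in $(0,1/L]$. A constant rate matches it asymptotically.
- **Rigidity of the optimum.** Asymptotic optimality forces nearly constant rates on all but $o(T)$ steps, and asymptotically uniform weights.
- **A strict gain from momentum.** A momentum method with deterministic coefficients and a warm-started buffer goes below the frontier by a small fixed factor. For $\alpha=2$, the exact constant and the separation also hold in expectation.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\alpha$ for the $\ell^\alpha$ norm. The $(1-\delta)$-quantile of $X$ is $Q_\delta(X):=\inf\{x:\mathbb P(X>x)\le\delta\}$.

## 2 Related Works

Clipping attains the optimal nonconvex rate under heavy-tailed noise, in expectation (Zhang et al., 2020) and, up to logarithms, with high probability (Nguyen et al., 2023). For unclipped SGD, Fatkhullin et al. (2026) and Liu (2026) prove moment bounds corresponding to the order $T^{-(\alpha-1)/\alpha}$. The former also give a lower bound of this order for nonincreasing schedules. Jin et al. (2026) and Wu (2026) use rare shocks to show polynomial dependence on $1/\delta$. None of these results identifies the leading constant.

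For momentum, Liu et al. (2020) and Liu (2026) give convergence guarantees under finite variance and heavy tails, respectively. Our method is a reparametrization of quasi-hyperbolic momentum (Ma & Yarats, 2019), whose stationary variance on quadratics was studied by Gitman et al. (2019). We know of no earlier proof that momentum beats every deterministic schedule in the worst case under the assumptions used here.

**Sharp constants for nonconvex SGD.** For $\alpha=2$, Drori & Shamir (2020) come within a factor $2\sqrt2$ of the expectation bound of Ghadimi & Lan (2013). Their lower bound also covers the best iterate and certain adaptive rates, which ours does not.

We borrow several ingredients. Anonymous (2026) uses a delayed escape from a saddle, and a quadratic with one noisy coordinate per step, in two separate cases. We keep the quadratic and run it alongside an optimized noise-free objective. The pieces of that objective resemble the extremal functions of Abbaszadehpeivasti et al. (2022). The constant $\kappa_\alpha$ comes from a goal-reaching problem in the tradition of Dubins & Savage (1965). Our momentum analysis uses the interpolation inequality of Taylor et al. (2017), in the manner of Zames–Falb multipliers (Zames & Falb, 1968; Lessard et al., 2016).

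## 3 Sharp High-Probability Reliability of Constant-Rate SGD

### 3.1 Problem Formulation

SGD performs the update $\boldsymbol w^{t+1}=\boldsymbol w^t-\gamma_t\boldsymbol g^t$ for $0\le t<T$. Write $\boldsymbol\xi^t:=\boldsymbol g^t-\nabla f(\boldsymbol w^t)$, and let $\mathcal F_t$ be the history before $\boldsymbol g^t$ is drawn.

**Assumption 1** *For some $\alpha\in(1,2]$ and $\sigma>0$, we have $\mathbb E[\boldsymbol\xi^t\mid\mathcal F_t]=0$ and $\mathbb E[\|\boldsymbol\xi^t\|^\alpha\mid\mathcal F_t]\le\sigma^\alpha$ for all $t$.*

**Assumption 2** *The function $f:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient, attains its minimum, and satisfies $f(\boldsymbol w^0)-\min f\le\Delta$.*

From now on, $L=1$ and $\Delta=\frac12$. The general case reduces to this one on replacing $f(\boldsymbol w)$ by $f(\sqrt{2\Delta/L}\,\boldsymbol w)/(2\Delta)$. This divides gradients and $\sigma$ by $\sqrt{2L\Delta}$ and multiplies learning rates by $L$.

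A *plan* consists of deterministic rates $\boldsymbol\gamma\in(0,1]^T$ and a deterministic probability vector $\boldsymbol\pi=(\pi_0,\dots,\pi_T)$. Its guarantee is
$$R(\boldsymbol\gamma,\boldsymbol\pi):=\sup\ Q_\delta\Big(\sum_{t=0}^T\pi_t\|\nabla f(\boldsymbol w^t)\|^2\Big).$$
The supremum is over all instances satisfying Assumptions 1 and 2, in all dimensions. *Uniform weights* means $\pi_t=1/T$ for $t<T$. With these weights and $\sigma=1$, the infimum of $R$ over $\boldsymbol\gamma$ is $\mathfrak R_\alpha(T,\delta)$.

Call a nonnegative random sequence $\boldsymbol\zeta=(\zeta_0,\dots,\zeta_{n-1})$ *admissible* if $\mathbb E[\zeta_t^\alpha\mid\zeta_0,\dots,\zeta_{t-1}]\le1$ for every $t$. Define
$$\kappa_{\alpha,n}(\delta):=n^{-1/\alpha}\sup_{\boldsymbol\zeta\text{ admissible}}Q_\delta(\|\boldsymbol\zeta\|).$$
This describes a gambler who receives one unit of $\alpha$-th moment per round and wants $\sum_t\zeta_t^2$ to be large with probability exceeding $\delta$.

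**Proposition 1 (The gambling constant)** *For $\delta\in(0,1)$, the limit $\kappa_\alpha(\delta):=\lim_n\kappa_{\alpha,n}(\delta)$ exists and equals $\inf_n\kappa_{\alpha,n}(\delta)$. It is continuous and nonincreasing in $\delta$, and*
$$\Big(\log\frac1{1-\delta}\Big)^{-1/\alpha}\le\kappa_\alpha(\delta)\le\delta^{-1/\alpha},\qquad\kappa_2(\delta)=\delta^{-1/2}.\tag{1}$$

We have no closed form for $\alpha<2$. The two bounds in (1) differ by less than $2.6\%$ for $\delta\le0.05$, and their ratio tends to $1$ as $\delta\to0$.

Throughout, put
$$\kappa:=\kappa_\alpha(\delta),\qquad\rho:=\frac{\sigma\kappa}{T^{(\alpha-1)/\alpha}},\qquad\gamma_\star:=\frac1{\rho T}.$$
Limits are taken along any sequence of pairs $(T,\delta)$ with
$$\alpha,\ \sigma\ \text{and}\ \delta_0<1\ \text{fixed},\qquad\delta\le\delta_0,\qquad\delta T^{\alpha-1}\to\infty.\tag{2}$$
This includes every fixed $\delta$ as $T\to\infty$. By (1), in this regime $\kappa^{-\alpha}=\Theta(\delta)$, $\rho\to0$ and $\gamma_\star\to0$.

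### 3.2 The Sharp Reliability Bound

**Theorem 1 (Constant learning rate)** *In the regime (2), the plan with $\gamma_t\equiv\gamma_\star$ and uniform weights satisfies $R\le(1+o(1))\rho$.*

The descent inequality has a martingale term and a squared-noise term. Anonymous (2026) stops the process when the objective becomes large, which bounds each gradient by a constant. We stop it when the accumulated squared gradients become large. The martingale term then has lower order, and only the quantile of $\sum_t\|\boldsymbol\xi^t\|^2$ remains.

## 4 Sharp Lower Bounds for Deterministic Schedules

**Theorem 2 (Arbitrary deterministic rates and weights)** *Let $\alpha\in(1,2]$, $\sigma>0$, $T\ge1$ and $\delta\in(0,1)$. Every plan satisfies*
$$R(\boldsymbol\gamma,\boldsymbol\pi)\ge\frac{\rho}{1+4\rho/3}.\tag{3}$$
*Instances of dimension $T+1$ suffice. If the noise vectors are required to be independent, (3) holds with $\kappa$ replaced by $(\log\frac1{1-\delta})^{-1/\alpha}$ in the definition of $\rho$.*

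The main step is a deterministic inequality. Let $A$ be the plan's worst noise-free error over a class of one-dimensional objectives. Let $q_s$ be its error on the unit quadratic after a unit shock at step $s$. Lemma 4 shows that every plan obeys
$$2\sqrt A\,\sum_s\sqrt{q_s}\ \ge\ 1-\tfrac43A.$$
A constant rate attains this inequality asymptotically.

**The Frontier to Leading Order.** Theorems 1 and 2 give the following.

**Corollary 1 (Exact asymptotics of the frontier)** *In the regime (2),*
$$\mathfrak R_\alpha(T,\delta)=(1+o(1))\,\frac{\kappa_\alpha(\delta)}{T^{(\alpha-1)/\alpha}}.$$
*The same holds if the weights are optimized too. For fixed general $L,\Delta,\sigma$, the right side is multiplied by $\sigma\sqrt{2L\Delta}$.*

For $\alpha=2$, the frontier is thus asymptotic to $\sigma\sqrt{2L\Delta/(\delta T)}$ at every fixed confidence level.

**Theorem 3 (Optimal plans are nearly constant)** *In the regime (2), suppose a sequence of plans satisfies $R\le(1+o(1))\rho$. Then, for every $\eta>0$,*
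$$\#\{t:|\gamma_t/\gamma_\star-1|>\eta\}=o(T),\qquad\max_{n\le T}\Big|\sum_{t<n}\pi_t-\frac nT\Big|\to0.$$

In particular, linear or cosine decay to zero over the whole run is not asymptotically optimal, whatever its peak rate and weights.

## 5 Momentum Crosses the Frontier

Let $n_0:=\lceil\rho^{3/2}T\rceil$. The method spends its first $n_0$ queries at $\boldsymbol w^0$, so that $\boldsymbol w^0=\dots=\boldsymbol w^{n_0}$, and sets $\boldsymbol u^{n_0}:=\frac1{n_0}\sum_{t<n_0}\boldsymbol g^t$. For $t\ge n_0$, it runs
$$\boldsymbol w^{t+1}=\boldsymbol w^t-\gamma_\star(0.9\,\boldsymbol g^t+0.1\,\boldsymbol u^t),\qquad\boldsymbol u^{t+1}=\boldsymbol u^t+10\gamma_\star(\boldsymbol g^t-\boldsymbol u^t).\tag{4}$$

**Theorem 4 (Strict gain from momentum)** *Along any sequence in the regime (2), the following eventually holds. On every instance satisfying Assumptions 1 and 2, with probability at least $1-\delta$, method (4) achieves*
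$$\frac1T\sum_{t<T}\|\nabla f(\boldsymbol w^t)\|^2\le0.9998\,\rho.$$

The initial queries count toward both the budget and the average. By Theorem 2, no plan has this guarantee once $\rho$ is small. The certified margin is too small to matter in practice. It shows, however, that momentum has a worst-case benefit that no plan can reproduce, and a lower bound loose by even $0.1\%$ would not have detected it.

## 6 Conclusion

For deterministic rates up to $1/L$ and deterministic weights, the reliability frontier has leading term $\sigma\sqrt{2L\Delta}\,\kappa_\alpha(\delta)T^{-(\alpha-1)/\alpha}$. Only nearly constant schedules attain it, and momentum improves on it strictly. Our lower bound does not address data-dependent rates or data-dependent selection of an iterate. The best constant available from momentum remains open.

## References

H. Abbaszadehpeivasti, E. de Klerk, and M. Zamani. The exact worst-case convergence rate of the gradient method with fixed step lengths for L-smooth functions. *Optimization Letters*, 2022.

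Anonymous. Convergence and reliability limits of standard nonconvex SGD under heavy-tailed noise. Submission to ICLR 2027, 2026.

Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.

L. Dubins and L. Savage. *How to Gamble If You Must*. McGraw-Hill, 1965.

I. Fatkhullin, F. Hübler, and G. Lan. Can SGD handle heavy-tailed noise? arXiv:2508.04860, version of September 2026.

S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.

I. Gitman, H. Lang, P. Zhang, and L. Xiao. Understanding the role of momentum in stochastic gradient methods. *NeurIPS*, 2019.

R. Jin, Y. Liang, and S. Zou. Why Adam can beat SGD: Second-moment normalization yields sharper tails. arXiv:2603.03099, 2026.

L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.

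Y. Liu, Y. Gao, and W. Yin. An improved analysis of stochastic gradient descent with momentum. *NeurIPS*, 2020.

Z. Liu. In-expectation convergence of stochastic gradient methods under heavy-tailed noise. arXiv:2606.00520, 2026.

J. Ma and D. Yarats. Quasi-hyperbolic momentum and Adam for deep learning. *ICLR*, 2019.

T. D. Nguyen, T. H. Nguyen, A. Ene, and H. Nguyen. Improved convergence in high probability of clipped gradient methods with heavy tailed noise. *NeurIPS*, 2023.

A. Taylor, J. Hendrickx, and F. Glineur. Exact worst-case performance of first-order methods for composite convex optimization. *SIAM J. Optim.*, 2017.

B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*, 1965.

W. B. Wu. Ordinary nonconvex SGD under distance-dependent moments: Finite-horizon stationarity and Nagaev bounds. arXiv:2609.30499, 2026.

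G. Zames and P. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, 1968.

J. Zhang, S. P. Karimireddy, A. Veit, S. Kim, S. Reddi, S. Kumar, and S. Sra. Why are adaptive methods good for attention models? *NeurIPS*, 2020.

# Appendices

## A Mini-Batches and Guarantees in Expectation

Both statements below are proved in Appendix G.

**Proposition 2** *Consider mini-batch SGD with deterministic rates in $(0,1]$, deterministic weights, and deterministic batch sizes summing to $T$. Suppose each sample satisfies Assumption 1 conditionally on all earlier samples. Then (3) holds. For independent noise, the last assertion of Theorem 2 holds.*

**Proposition 3** *Let $\alpha=2$, redefine $\rho:=\sigma/\sqrt T$, and let $T\to\infty$. Theorem 1, inequality (3) and Theorem 4 hold for the expected error in place of its quantile.*

Thus the bound $\sigma\sqrt{2L\Delta/T}$ of Ghadimi & Lan (2013) has the optimal leading constant among plans, and method (4) improves on it.

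## B Proof of Proposition 1

### B.1 A Technical Lemma

**Lemma 1** *Let $\boldsymbol b\in[0,\infty)^T$. Then*
$$\sup_{\boldsymbol\zeta\text{ admissible}}Q_\delta\Big(\Big(\sum_tb_t^2\zeta_t^2\Big)^{1/2}\Big)\ge\|\boldsymbol b\|_\alpha\limsup_n\kappa_{\alpha,n}(\delta).$$
*Over independent admissible sequences, the supremum is at least $\|\boldsymbol b\|_\alpha(\log\frac1{1-\delta})^{-1/\alpha}$.*

*Proof.* We may assume $W:=\|\boldsymbol b\|_\alpha^\alpha>0$. Given $n$, put $c:=(W/(n+T))^{1/\alpha}$ and $n_t:=\lfloor(b_t/c)^\alpha\rfloor$. Then $\sum_tn_t\ge n$.

Take an admissible $\boldsymbol\zeta'$ of length $n$, pad it with zeros, and cut it into consecutive blocks of lengths $n_t$. Let $\zeta_t$ be $c/b_t$ times the Euclidean norm of block $t$, or zero if the block is empty. Since $\|\cdot\|\le\|\cdot\|_\alpha$, the conditional $\alpha$-th moment of $\zeta_t$ is at most $(c/b_t)^\alpha n_t\le1$. Also $\sum_tb_t^2\zeta_t^2=c^2\|\boldsymbol\zeta'\|^2$. The supremum is therefore at least $cn^{1/\alpha}\kappa_{\alpha,n}(\delta)$. Let $n\to\infty$.

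For the second claim, fix $h>\log\frac1{1-\delta}$. Independently, set $\zeta_t=(W/h)^{1/\alpha}/b_t$ with probability $1-e^{-hb_t^\alpha/W}$, and $\zeta_t=0$ otherwise. This sequence is admissible. Some term is nonzero with probability $1-e^{-h}>\delta$, so the quantile is at least $(W/h)^{1/\alpha}$. ∎

### B.2 Proof of Proposition 1

Lemma 1 with $b_t\equiv1$ gives $\kappa_{\alpha,T}\ge\limsup_n\kappa_{\alpha,n}$ for every $T$. So the limit exists and equals the infimum. The lemma also gives the lower bound in (1). The upper bound follows from Markov's inequality and $\mathbb E\|\boldsymbol\zeta\|^\alpha\le n$. Monotonicity is immediate.

*Continuity.* Let $\delta'<\delta$, $z>\kappa_\alpha(\delta')^{-\alpha}$ and $h>\log\frac{1-\delta'}{1-\delta}$. For each integer $N\ge1$, some admissible sequence of length $\lceil zN\rceil$ has norm at least $N^{1/\alpha}$ with probability exceeding $\delta'$. Append $\lceil hN\rceil$ independent terms, each equal to $N^{1/\alpha}$ with probability $1/N$ and zero otherwise.

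The norm now reaches $N^{1/\alpha}$ with probability at least $1-(1-\delta')e^{-h}>\delta$. Letting $N\to\infty$ gives $\kappa_\alpha(\delta)^{-\alpha}\le z+h$. Hence
$$0\le\kappa_\alpha(\delta)^{-\alpha}-\kappa_\alpha(\delta')^{-\alpha}\le\log\frac{1-\delta'}{1-\delta}.$$

*The case $\alpha=2$.* Fix $x\in(n,n/\delta)$. Until the first success, let $\zeta_t^2=x-n+t+1$ with probability $1/(x-n+t+1)$, and $\zeta_t=0$ otherwise. After a success, let $\zeta_t=1$.

This sequence is admissible, and a success at any time gives $\|\boldsymbol\zeta\|^2=x$. The probability of no success telescopes to $(x-n)/x$. Success thus has probability $n/x>\delta$, so $\kappa_{2,n}(\delta)^2\ge x/n$. Let $x\uparrow n/\delta$. ∎

## C Proof of Theorem 1

We use the von Bahr–Esseen (1965) inequality for martingale differences in $\mathbb R^d$:
$$\mathbb E\Big\|\sum_tX_t\Big\|^\alpha\le2\sum_t\mathbb E\|X_t\|^\alpha.\tag{5}$$
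It follows by induction from $\|x+y\|^\alpha\le\|x\|^\alpha+\alpha\|x\|^{\alpha-2}\langle x,y\rangle+2\|y\|^\alpha$; see equation (3) of Fatkhullin et al. (2026).

### C.1 Technical Lemmas

**Lemma 2** *Given $\eta>0$ and $\delta_0<1$, there is $\eta'>0$ such that, for all large $T$, all $\delta\le\delta_0$ and all admissible $\boldsymbol\zeta$ of length $T$,*
$$\mathbb P\big(\|\boldsymbol\zeta\|>(1+\eta)\kappa_\alpha(\delta)T^{1/\alpha}\big)\le(1-\eta')\delta.$$

*Proof.* By Markov's inequality and (1), the probability is at most $(1+\eta)^{-\alpha}\log\frac1{1-\delta}$. This proves the claim for $\delta$ below some $\delta_1(\eta)>0$.

On $[\delta_1/2,\delta_0]$, the monotone functions $\kappa_{\alpha,T}$ converge to a continuous positive limit, so they converge uniformly. For small $\eta'$ and large $T$, it follows that $\kappa_{\alpha,T}((1-\eta')\delta)\le(1+\eta)\kappa_\alpha(\delta)$ on $[\delta_1,\delta_0]$. ∎

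**Lemma 3** *Work in the regime (2), with $\gamma=\gamma_\star$ and fixed constants $C,J>0$. For $t_0\le t<T$, let $S_t$, $Y_t$ and $\boldsymbol v_t$ be $\mathcal F_t$-measurable, with $0\le\gamma Y_t\le S_t$, $\|\boldsymbol v_t\|^2\le CY_t$, and*
$$S_{t+1}\le S_t-\gamma Y_t+\gamma\langle\boldsymbol v_t,\boldsymbol\xi^t\rangle+J\gamma^2\|\boldsymbol\xi^t\|^2.\tag{6}$$
*Suppose $\mathbb P(S_{t_0}>\frac12+\eta)=o(\delta)$ for each $\eta>0$, uniformly over instances. Then, uniformly over instances,*
$$Q_\delta\Big(\frac1T\sum_{t_0\le t<T}Y_t\Big)\le\Big(\frac12+J+o(1)\Big)\rho.$$

*Proof.* All sums start at $t_0$. Fix $\eta>0$ and let $B:=\frac12+2\eta+J(1+\eta)^2$. Define
$$I_t:=\mathbf 1\Big\{\gamma\sum_{s\le t}Y_s\le B\Big\},\qquad M_n:=\gamma\sum_{t<n}I_t\langle\boldsymbol v_t,\boldsymbol\xi^t\rangle.$$
The indicator $I_t$ is $\mathcal F_t$-measurable, so $M_n$ is a martingale. Also $\sum_tI_t\|\boldsymbol v_t\|^2\le CB\rho T$. By (5) and Hölder's inequality,
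$$\mathbb E|M_T|^\alpha\le2(\gamma\sigma)^\alpha T(CB\rho)^{\alpha/2}=2\kappa^{-\alpha}(CB\rho)^{\alpha/2}=o(\delta).$$
Doob's inequality gives $\mathbb P(\max_nM_n>\eta)=o(\delta)$. Now apply Lemma 2 to $\zeta_t=\|\boldsymbol\xi^t\|/\sigma$. Eventually, with probability at least $1-\delta$, all of the following hold:
$$S_{t_0}\le\tfrac12+\eta,\qquad\max_nM_n\le\eta,\qquad\gamma^2\sum_t\|\boldsymbol\xi^t\|^2\le(1+\eta)^2.$$

On this event, suppose $I_s=1$ for all $s<t$. Summing (6) gives
$$\gamma\sum_{s\le t}Y_s\le S_t+\gamma\sum_{s<t}Y_s\le B,$$
so $I_t=1$. By induction, $\frac1T\sum_tY_t\le B\rho$. Finally, $\eta$ was arbitrary. ∎

### C.2 Proof of Theorem 1

By smoothness, (6) holds with $t_0=0$, $J=\frac12$ and
$$S_t=f(\boldsymbol w^t)-\min f,\qquad Y_t=(1-\tfrac\gamma2)\|\nabla f(\boldsymbol w^t)\|^2,\qquad\boldsymbol v_t=-(1-\gamma)\nabla f(\boldsymbol w^t).$$
The same inequality for a noise-free step gives $\gamma Y_t\le S_t$. Apply Lemma 3 with $C=2$, and use $\gamma\to0$. ∎

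## D Proof of Theorem 2

Fix a plan. Let $\mathcal C$ be the class of functions $\phi:[0,\infty)\to\mathbb R$ whose derivative is $1$-Lipschitz, nonpositive and compactly supported, with $\phi'(0)=-1$. Write $\operatorname{gap}(\phi):=\phi(0)-\min\phi$. Define
$$A:=\sup_{\phi\in\mathcal C}\frac{\sum_t\pi_t\phi'(x_t)^2}{2\operatorname{gap}(\phi)},\qquad\text{where }x_0=0,\quad x_{t+1}=x_t-\gamma_t\phi'(x_t).$$
We have $A\le1$ because $\phi'^2\le2\operatorname{gap}(\phi)$. We have $A>0$ because $\phi'$ may equal $-1$ on $[0,T]$. Put
$$a_t:=\frac1A\sum_{j\ge t}\pi_j\prod_{t\le i<j}(1-\gamma_i)^2,\qquad r_t:=\sqrt{a_t},\qquad d_t:=\gamma_tr_{t+1}.$$
Then $a_T=\pi_T/A$, and
$$a_t=\pi_t/A+(1-\gamma_t)^2a_{t+1}.\tag{7}$$
The shock response of Section 4 is $q_t=Ad_t^2$. The interval $K_t:=[(1-\gamma_t)r_{t+1},\,r_{t+1}]$ has length $d_t$. Set
$$D:=\sum_{t<T}d_t,\qquad V:=\sum_{t<T}\int_{K_t}(x-1)^2\,dx.$$

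### D.1 The Deterministic Inequality

**Lemma 4** *For every plan, $a_t\le2$ for all $t$, and*
$$D\ge\frac1{2A}-\frac23+\frac V{12}.$$

### D.2 Proof of Theorem 2

Take $\phi\in\mathcal C$ and extend it linearly to the negative axis. Choose $c>0$ with $c^2=1/(2\operatorname{gap}(\phi))$. On $\mathbb R^{T+1}$, start from the origin and use
$$f(x,y_0,\dots,y_{T-1}):=c^2\phi(x/c)+\frac12\sum_{t<T}y_t^2.$$
This function is $1$-smooth and has initial gap $\frac12$. For an admissible $\boldsymbol\zeta$, let $\boldsymbol\xi^t$ equal $\pm\sigma\zeta_t$ in coordinate $y_t$, with independent fair signs, and zero elsewhere. Assumption 1 holds.

The coordinates evolve separately, so
$$\sum_t\pi_t\|\nabla f(\boldsymbol w^t)\|^2=\frac{\sum_t\pi_t\phi'(x_t)^2}{2\operatorname{gap}(\phi)}+A\sigma^2\sum_td_t^2\zeta_t^2.$$
Take quantiles and optimize over $\phi$ and $\boldsymbol\zeta$. Lemma 1, Hölder's inequality, the AM–GM inequality and Lemma 4 give, in that order,
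$$R\ge A\big(1+\sigma^2\kappa^2\|\boldsymbol d\|_\alpha^2\big)\ge A(1+\rho^2D^2)\ge2A\rho D\ge\rho\Big(1-\frac{4A}3+\frac{AV}6\Big).\tag{8}$$
In particular $A\le R$. Hence $R\ge\rho(1-4R/3)$, which is (3). For independent noise, use the second part of Lemma 1. ∎

### D.3 Proof of Lemma 4

**Step 1: a backward recursion.** Start gradient descent at time $t$ from $x_t=0$, and define
$$Z_t:=1+\sup_{\phi\in\mathcal C}\Big\{\frac1A\sum_{j\ge t}\pi_j\phi'(x_j)^2-2\operatorname{gap}(\phi)\Big\}.$$
The definition of $A$ gives $Z_0\le1$. The choice $\phi'(x)=-(1-x)_+$ gives $Z_t\ge a_t$.

Let $g\in[1-\gamma_t,1+\gamma_t]$ and $\mu:=(g+1-\gamma_t)/2$. On $[0,\gamma_t]$, let $-\phi'$ fall with unit slope from $1$ to $\mu$ and then rise with unit slope to $g$. The two pieces have total length $\gamma_t$, and $\phi$ drops by $(1+g^2-2\mu^2)/2$ across them.

One gradient step lands at $\gamma_t$. From there, continue with $\phi'(x)=g\,\tilde\phi'((x-\gamma_t)/g)$ for any $\tilde\phi\in\mathcal C$, or with $\phi'=0$ if $g=0$. Optimizing over $\tilde\phi$ yields
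$$Z_t\ge\pi_t/A+2\mu^2-g^2(2-Z_{t+1}).\tag{9}$$
With $g=1+\gamma_t$, this gives $Z_t-2\ge(1+\gamma_t)^2(Z_{t+1}-2)$. If any $Z_t$ exceeded $2$, so would $Z_0$. Therefore
$$0\le a_t\le Z_t\le2\quad\text{for all }t.$$

**Step 2: comparison with a flow.** Starting from $(a,Z)=(a_{t+1},Z_{t+1})$, run
$$\dot a=-2a,\qquad\dot Z=-2\min\{Z,2-Z\}\tag{10}$$
for time $-\log(1-\gamma_t)$, taking the limit if $\gamma_t=1$. Call the endpoint $(\bar a,\bar Z)$. We claim that
$$a_t=\bar a+\pi_t/A,\qquad Z_t\ge\bar Z+\pi_t/A.\tag{11}$$
The equality is (7). For the inequality, write $\gamma=\gamma_t$, $\beta=(1-\gamma)^2$ and $y=2-Z_{t+1}$. We apply (9) in three cases.

- If $y\ge1$, then $\bar Z=\beta Z_{t+1}$. Take $g=\mu=1-\gamma$.
- If $\frac{1-\gamma}{1+\gamma}<y<1$, then $y>\beta$, and solving (10) gives $\bar Z=\beta/y$. Take $g=(1-\gamma)/y$. Since $\mu^2\ge g(1-\gamma)=\beta/y$, we get $2\mu^2-g^2y\ge\beta/y$.
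- If $y\le\frac{1-\gamma}{1+\gamma}$, take $g=1+\gamma$ and $\mu=1$. Then $2\mu^2-g^2y=2-(1+\gamma)^2y\ge1$, which suffices if $\bar Z\le1$ or $y=0$. Otherwise $\beta>0$ and $\bar Z=2-y/\beta\le2-(1+\gamma)^2y$.

This proves (11).

**Step 3: a bounded potential.** Along the flow, put $r:=\sqrt a$ and $E:=Z-a$. Then
$$\dot r=-r,\qquad\dot E=2\max\{-E,\ E+2r^2-2\},\qquad0\le E\le2-r^2.$$
In particular, $\dot E$ is at least each of $-2E$, $4(r^2-1)$ and $2(r^2-1)$. Define
$$\Psi:=\min\Big\{\frac E6,\ \frac{2r}9,\ \frac16\Big\}\in\Big[0,\frac16\Big].$$
Let $\chi(y):=y-y^2/12$, which is nonnegative and increasing on $[0,1]$. We show that, at almost every time,
$$\dot\Psi\ge h(r):=r(r-1)+\frac{r(r-1)^2}{12}=-r\,\chi(1-r).\tag{12}$$
The function $\Psi$ is Lipschitz in time. Wherever it is differentiable, its derivative equals that of any term attaining the minimum.

If $r>1$, then $E<1$, so $\Psi=E/6$ and $\dot\Psi\ge\frac23(r^2-1)$. Since $r^2\le2$,
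$$\dot\Psi-h(r)\ge(r-1)\Big[\frac{2-r}3-\frac{r(r-1)}{12}\Big]\ge0.$$

If $r\le1$, there are four cases.

- If $\Psi=1/6$, then $\dot\Psi=0\ge h(r)$.
- If $\Psi=2r/9$, then $r\le3/4$ and $\dot\Psi=-2r/9$. This suffices because $\chi(1/4)>2/9$.
- If $\Psi=E/6$ and $r\le8/15$, then $\dot\Psi\ge-2\Psi\ge-4r/9$. This suffices because $\chi(7/15)=\frac{1211}{2700}>\frac49$.
- If $\Psi=E/6$ and $r>8/15$, then $\dot\Psi\ge(r^2-1)/3$, and
$$\dot\Psi-h(r)\ge(1-r)\Big[\frac{2r-1}3-\frac{r(1-r)}{12}\Big]\ge(1-r)\Big[\frac1{45}-\frac1{48}\Big]\ge0.$$

This proves (12).

**Step 4: summation.** Let $\Psi_t$ be the potential at $(a_t,Z_t)$. By (11), passing from $(\bar a,\bar Z)$ to $(a_t,Z_t)$ decreases neither $r$ nor $E$, so it does not decrease $\Psi$. Integrating (12) with $\dot r=-r$ therefore gives
$$\Psi_t-\Psi_{t+1}\ge\int_{K_t}\Big(x-1+\frac{(x-1)^2}{12}\Big)dx.$$
By (7),
$$2\int_{K_t}x\,dx=a_{t+1}-a_t+\pi_t/A.\tag{13}$$
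Summing over $t<T$ and using $a_T=\pi_T/A$, we obtain
$$\frac16\ge\frac12\Big(\frac1A-a_0\Big)-D+\frac V{12}.$$
Since $a_0\le Z_0\le1$, the lemma follows. ∎

## E Proof of Theorem 3

We have $A\le R\to0$. Hence every expression in (8) is $(1+o(1))\rho$, which gives
$$\rho D\to1,\qquad2AD\to1,\qquad V=o(D),\qquad\frac{T^{1-1/\alpha}\|\boldsymbol d\|_\alpha}D\to1.$$

*Rates.* Let $X:=Td_t/D$ with $t$ uniform on $\{0,\dots,T-1\}$. Then $\mathbb EX=1$ and $\mathbb EX^\alpha\to1$. Strict convexity of $x^\alpha$ gives $X\to1$ in probability, and hence in $L^1$. Since $D/T\sim\gamma_\star$, we get $d_t/\gamma_\star\to1$ in probability.

Fix $\eta>0$. Once $\gamma_\star\le\eta/4$, each index with $d_t\in[\gamma_\star/2,2\gamma_\star]$ and $|r_{t+1}-1|>\eta$ contributes at least $\gamma_\star\eta^2/8$ to $V$. As $V=o(\gamma_\star T)$, there are $o(T)$ such indices. So $r_{t+1}\to1$ in probability, and the first claim follows from $\gamma_t=d_t/r_{t+1}$.

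*Weights.* Sum (13) over $t<n$, and use $a_t\le2$ and the Cauchy–Schwarz inequality. Uniformly in $n$,
$$\sum_{t<n}\pi_t=2A\sum_{t<n}d_t+\mathcal O\big(A+A\sqrt{DV}\big)=\frac nT+o(1).\qquad∎$$

## F Proof of Theorem 4

We construct a process satisfying Lemma 3 with $\gamma=\gamma_\star$. Throughout, $\gamma$ is below a sufficiently small absolute constant, and the constants in $\mathcal O(\cdot)$ are absolute.

### F.1 Extending the Objective to Point–Gradient Pairs

For $\boldsymbol y,\boldsymbol b\in\mathbb R^d$, define
$$\ell(\boldsymbol y,\boldsymbol b):=\inf_{\boldsymbol x}\Big\{f(\boldsymbol x)+\tfrac12\langle\nabla f(\boldsymbol x)+\boldsymbol b,\boldsymbol y-\boldsymbol x\rangle+\tfrac14\|\boldsymbol y-\boldsymbol x\|^2-\tfrac14\|\boldsymbol b-\nabla f(\boldsymbol x)\|^2\Big\}.$$
We need two facts.

First, $\ell(\boldsymbol y,\nabla f(\boldsymbol y))=f(\boldsymbol y)$. Taking $\boldsymbol x=\boldsymbol y$ gives one direction. For the other, $\psi:=\frac12\|\cdot\|^2-f$ is convex with a $2$-Lipschitz gradient, so
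$$\psi(\boldsymbol y)\ge\psi(\boldsymbol x)+\langle\nabla\psi(\boldsymbol x),\boldsymbol y-\boldsymbol x\rangle+\tfrac14\|\nabla\psi(\boldsymbol y)-\nabla\psi(\boldsymbol x)\|^2.$$
Rearranged, this says that the expression in braces is at least $f(\boldsymbol y)$.

Second, let $G(\boldsymbol y,\boldsymbol b):=\frac12\langle\boldsymbol y,\boldsymbol b\rangle+\frac14\|\boldsymbol y\|^2-\frac14\|\boldsymbol b\|^2$. The function $\ell-G$ is an infimum of affine functions, so it is concave. For pairs $P,P'$ and $\lambda\in[0,1]$, this gives
$$\ell\big((1-\lambda)P+\lambda P'\big)\ge(1-\lambda)\ell(P)+\lambda\ell(P')-\lambda(1-\lambda)G(P'-P).\tag{14}$$

### F.2 The Lyapunov Function

We drop the time index, mark the next iterate by $+$, and write $\nabla:=\nabla f(\boldsymbol w)$. For the analysis only, define
$$\boldsymbol y:=\boldsymbol w+0.09\,\boldsymbol u,\qquad\boldsymbol z:=\frac{\nabla-\boldsymbol b}{0.09},\qquad\boldsymbol b^+:=\boldsymbol b+\gamma\boldsymbol z,$$
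starting from $\boldsymbol b^{n_0}:=\nabla f(\boldsymbol y^{n_0})$. By (4), $\boldsymbol y^+=\boldsymbol y-\gamma\boldsymbol u$. With $\lambda=\gamma/0.09$, we thus have
$$(\boldsymbol y^+,\boldsymbol b^+)=(1-\lambda)(\boldsymbol y,\boldsymbol b)+\lambda(\boldsymbol w,\nabla).$$
This pair does not depend on the current noise. By (14), $\ell:=\ell(\boldsymbol y,\boldsymbol b)$ stays finite. Set
$$S:=f(\boldsymbol w)-\min f+\frac{f(\boldsymbol w)-\ell}9+\frac H{200},\qquad H:=0.0881\|\boldsymbol u\|^2+0.09\langle\boldsymbol u,\boldsymbol b\rangle+0.56\|\boldsymbol b\|^2,$$
and write $U:=\|\boldsymbol u\|^2+\|\boldsymbol z\|^2+\|\boldsymbol b\|^2$.

**One-step inequality.** Choosing $\boldsymbol x=\boldsymbol w$ in the definition of $\ell$ gives
$$f(\boldsymbol w)-\ell\ge-0.09\langle\boldsymbol b,\boldsymbol u\rangle-0.09^2\Big(\tfrac12\langle\boldsymbol u,\boldsymbol z\rangle+\tfrac14\|\boldsymbol u\|^2-\tfrac14\|\boldsymbol z\|^2\Big).\tag{15}$$
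Apply (14) with $P=(\boldsymbol y,\boldsymbol b)$ and $P'=(\boldsymbol w,\nabla)$, so that $P'-P=0.09(-\boldsymbol u,\boldsymbol z)$. Together with (15), this yields
$$\ell^+-\ell\ge-\gamma\langle\boldsymbol b,\boldsymbol u\rangle-0.045\gamma\big(\|\boldsymbol u\|^2-\|\boldsymbol z\|^2\big)+\gamma^2G(-\boldsymbol u,\boldsymbol z).$$
Now bound $f(\boldsymbol w^+)$ by smoothness and expand $H^+$. We obtain
$$S^+-S\le-\gamma\|\nabla\|^2+\frac\gamma{200}F+\mathcal O(\gamma^2U)+\gamma\langle\boldsymbol v,\boldsymbol\xi\rangle+J\gamma^2\|\boldsymbol\xi\|^2.\tag{16}$$
Here $\boldsymbol v$ is $\mathcal F_t$-measurable with $\|\boldsymbol v\|^2=\mathcal O(U)$, and
$$J=\frac{10}9\cdot\frac{0.81}2+\frac{0.0881\cdot100}{200}=0.49405,$$
$$F=\|\boldsymbol u\|^2-2\langle\boldsymbol u,\boldsymbol z\rangle-\|\boldsymbol z\|^2+\langle1.762\,\boldsymbol u+0.9\,\boldsymbol b,\ \nabla-\boldsymbol u\rangle+\langle0.09\,\boldsymbol u+1.12\,\boldsymbol b,\ \boldsymbol z\rangle.$$

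Substitute $\nabla=\boldsymbol b+0.09\boldsymbol z$. Then $1.15\|\nabla\|^2-F$ is the quadratic form in $(\boldsymbol u,\boldsymbol z,\boldsymbol b)$ with the exact matrix
$$\begin{pmatrix}0.762&0.87571&-0.431\\0.87571&1.009315&-0.497\\-0.431&-0.497&0.25\end{pmatrix}.$$
The Schur complement of the first entry has diagonal entries above $0.0029$ and $0.0062$. Its off-diagonal entry has absolute value below $0.0017$. The matrix is therefore positive definite, and it absorbs the $\mathcal O(\gamma^2U)$ term in (16).

Since $1-1.15/200=0.99425$, inequality (6) holds with
$$Y:=0.99425\|\nabla\|^2+c_0U$$
for an absolute constant $c_0>0$. Moreover, $\|\boldsymbol v\|^2=\mathcal O(Y)$.

**Nonnegativity.** From any reachable state, continue (4) forever with zero noise. By smoothness, each step decreases $f(\boldsymbol w)+\|\boldsymbol u\|^2/200$ by at least
$$\gamma(1-\mathcal O(\gamma))\big(0.9\|\nabla\|^2+0.1\|\boldsymbol u\|^2\big).$$
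Hence $\nabla\to0$ and $\boldsymbol u\to0$. Since $\boldsymbol b$ is an exponential average of $\nabla$, we also get $U\to0$.

By (15), $S\ge-\mathcal O(U)$. By (6), $S$ is nonincreasing along this continuation. So $S\ge0$ along all of it, and its first step gives $\gamma Y\le S$.

**Initialization.** At time $n_0$, we have $\boldsymbol w=\boldsymbol w^0$, $\|\nabla\|\le1$ and $\ell=f(\boldsymbol y)$. Smoothness gives
$$\frac{f(\boldsymbol w)-\ell}9\le-0.01\langle\nabla,\boldsymbol u\rangle+0.00045\|\boldsymbol u\|^2,\qquad\|\boldsymbol b\|\le\|\nabla\|+0.09\|\boldsymbol u\|.$$
When $\boldsymbol u=\nabla$, these bound the last two terms of $S$ by $(-0.00955+0.0043)\|\nabla\|^2\le0$. In general, with $\boldsymbol e:=\boldsymbol u^{n_0}-\nabla f(\boldsymbol w^0)$, they give
$$S_{n_0}\le\tfrac12+\mathcal O\big(\|\boldsymbol e\|+\|\boldsymbol e\|^2\big).\tag{17}$$
By (5), $\mathbb E\|\boldsymbol e\|^\alpha\le2\sigma^\alpha n_0^{1-\alpha}$. This is $o(\delta)$, because $\delta T^{\alpha-1}=\Theta(\rho^{-\alpha})$ and so
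$$\delta n_0^{\alpha-1}=\Omega\big(\rho^{(\alpha-3)/2}\big)\to\infty.$$
Markov's inequality now gives $\mathbb P(S_{n_0}>\frac12+\eta)=o(\delta)$ for every $\eta>0$.

### F.3 Completing the Proof

The first $n_0$ iterates add at most $n_0/T=o(\rho)$ to the average. Lemma 3 with $t_0=n_0$ gives, uniformly over instances,
$$Q_\delta\Big(\frac1T\sum_{t<T}\|\nabla f(\boldsymbol w^t)\|^2\Big)\le\Big(\frac{0.99405}{0.99425}+o(1)\Big)\rho.$$
The fraction is smaller than $0.9998$. ∎

## G Remaining Proofs

### G.1 Proof of Proposition 2

Lemma 4 involves only the rates and weights, so it applies to the sequence of mini-batch steps. In Section D.2, give each of the $T$ samples its own coordinate. A sample in a batch of size $B_t$ then has coefficient $d_t/B_t$. These $T$ coefficients still sum to $D$. Lemma 1 and Hölder's inequality again give $R\ge A(1+\rho^2D^2)$, and the rest of (8) is unchanged. ∎

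### G.2 Proof of Proposition 3

For the lower bound, take $\zeta_t\equiv1$ in Section D.2. The worst expected error is at least
$$A\big(1+\sigma^2\|\boldsymbol d\|^2\big)\ge A(1+\rho^2D^2),$$
and the rest of (8) applies.

For the upper bounds, all iterates have finite second moments. Sum (6), take expectations, and use $S\ge0$ and $\gamma_\star^2\sigma^2T=1$. This gives
$$\frac1T\sum_t\mathbb EY_t\le(\mathbb ES_{t_0}+J)\rho.$$
For SGD, $S_0\le\frac12$. For method (4), $n_0\to\infty$, so (17) gives $\mathbb ES_{n_0}\le\frac12+o(1)$. The conclusions follow as in Sections C.2 and F.3. ∎
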